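# The Best Error Constant and the Best Safety Factor for Regularization in Standard Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider ill-posed equations $Tx=y$ in Hilbert spaces with an unbounded regularizing operator $L$. We study all methods, linear or not, that work on the standard form of the pair $(T,L)$ and leave a discrepancy of at most $\tau\delta$, where $\delta$ is the known noise level. For $\tau>1$ we find the smallest $C$ for which one such method has error at most $C$ times the modulus of continuity, for all pairs and all source sets at once. For $\tau\le\tau_*=1.04569\ldots$ it is the solution of
$$C\,\operatorname{artanh}(1/C)=\tau^2,$$
and for larger $\tau$ it equals $1+\tau_*$. An explicit data-dependent filter attains it, and the lower bound needs only Hölder source conditions. If the Hölder exponent is confined to $[\nu_1,\nu_2]$, the best constant has exact order $(\tau-1)^{-\kappa}$ as $\tau\downarrow1$, where $\kappa=(\nu_2-\nu_1)/(2\nu_1+2\nu_2+2)$. For $\tau=1$ and any two distinct exponents, every standard form method fails to be order optimal for one of them on some pair $(T,L)$.

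## 1 Introduction and Preliminaries

Let $X,Y,Z$ be real Hilbert spaces and let $T:X\to Y$ be a bounded linear operator. We wish to solve
$$Tx=y \tag{1.1}$$
from data $\tilde y$ with $\|y-\tilde y\|\le\delta$, where $\delta>0$ is known. Prior information on $x$ is expressed through a closed, densely defined operator $L:D(L)\subseteq X\to Z$. We call $(T,L)$ an *admissible pair* if $R(L)$ is closed and, for some $\gamma>0$,
$$\|x\|_0^2:=\|Tx\|^2+\|Lx\|^2\ge\gamma\|x\|^2,\qquad x\in D(L).$$

We recall the transformation to standard form (cf. [1], [3], [10]). Let $T_0$ and $L_0$ denote $T$ and $L$ acting on the Hilbert space $(D(L),\|\cdot\|_0)$, and put
$$A=T_0L_0^\dagger:Z\to Y,$$
where $\dagger$ denotes the Moore–Penrose inverse. Let $\Pi$ be the orthogonal projection onto the closed subspace $T(N(L))$. Define $\tilde x_0\in N(L)$ by $T\tilde x_0=\Pi\tilde y$, and put $b=(I-\Pi)\tilde y$. Since $\langle Tu,Tx\rangle=\langle u,x\rangle_0$ for $u\in N(L)$, we have $\Pi A=0$ and $(I-\Pi)Tx=ALx$ on $D(L)$. Hence $\|b-ALx\|\le\delta$ for a solution $x\in D(L)$ of (1.1). Each $z\in Z$ gives an approximation
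$$\tilde x=\tilde x_0+L_0^\dagger z,\qquad\text{with}\qquad T\tilde x-\tilde y=Az-b. \tag{1.2}$$
If $z\in N(A)^\perp$, then $z\in R(L)$ and $L\tilde x=z$.

A *standard form method* is any rule that assigns an element $z\in Z$ to each triple $(A,b,\delta)$ such that $\|b-A\zeta\|\le\delta$ for some $\zeta$. Its output is (1.2). Neither linearity nor continuity is assumed. The method has *level* $\tau\in[1,\infty]$ if always
$$\|Az-b\|\le\tau\delta .$$
Thus $\tau$ is the safety factor of the discrepancy principle, and $\tau=\infty$ imposes no restriction. The method is *homogeneous* if multiplying $b$ and $\delta$ by $c>0$ multiplies $z$ by $c$. Examples are the methods $z=g_\alpha(A^*A)A^*b$ of Hanke [3] and Nair [10], and conjugate gradients applied to $A$, with the parameter selected from the discrepancy.

A *source function* is a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Put
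$$M_{\varphi,\rho}=\{x\in D(L):Lx=\varphi(A^*A)u,\ \|u\|\le\rho\}.$$
For $\varphi(\lambda)=\lambda^\nu$, $\nu\ge0$, we write $M_{\nu,\rho}$, so that $M_{0,\rho}=\{x:\|Lx\|\le\rho\}$. On each of these sets, the modulus of continuity
$$e(M,\delta)=\sup\{\|x\|:x\in M,\ \|Tx\|\le\delta\}$$
is a lower bound for the worst case error of every algorithm [8]. We say that a method has *constant $C$* on a family of source functions if
$$\|x-\tilde x\|\le C\,e(M_{\varphi,\rho},\delta) \tag{1.3}$$
for every admissible pair, every $\varphi$ in the family, all $\rho,\delta>0$, all $x\in M_{\varphi,\rho}$ and all $\tilde y$ with $\|Tx-\tilde y\|\le\delta$.

An algorithm tuned to one pair and one source set can achieve $C=1$ (Melkman and Micchelli [7]; see also [2], [16]). For Tikhonov regularization on $M_{0,\rho}$, estimates of the form (1.3) are due to Mair [4] and Nair [9]. Nair [10] extended them to general filters and treated $\nu>0$. His a posteriori constants depend on the filter and on $\nu$, and they become infinite when the safety factor reaches its critical value. Later work established optimal order under general source conditions ([5], [6], [11], [12], [14]). To our knowledge, the best constant for a method that knows neither $\varphi$ nor $\rho$ has not been found in this setting, nor has its dependence on $\tau$.

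We determine both. For $K>1$ let
$$\sigma(K)^2=K\operatorname{artanh}\frac1K=\sum_{n\ge0}\frac{K^{-2n}}{2n+1}.$$
The function $\sigma$ decreases from $\infty$ to $1$. Let $C_*=2.04569\ldots$ be the root of $C=1+\sigma(C)$, let $\tau_*=C_*-1$, and put
$$C(\tau)=\sigma^{-1}\big(\min\{\tau,\tau_*\}\big),\qquad 1<\tau\le\infty. \tag{1.4}$$
In Sections 2 and 3 we construct a standard form method of level $\tau$ with constant $C(\tau)$ on all source functions. In Section 4 we show that no standard form method of level $\tau$ has a smaller constant on the family $\{\lambda^\nu:\nu\ge0\}$. Section 5 treats bounded ranges of $\nu$ and the level $\tau=1$.

Throughout, $B(y)$ is the closed ball with centre $y$ and radius $1$, and $P_\lambda$ is the spectral projection of $AA^*$ for $[0,\lambda]$. For $w\in\overline{R(A)}$ put
$$\|w\|_\varphi^2=\int_{(0,\infty)}\frac{d\|P_\lambda w\|^2}{\lambda\varphi(\lambda)^2}.$$
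By the polar decomposition of $A$,
$$A\varphi(A^*A)\ \text{ maps } N(A)^\perp \text{ isometrically onto }\ \{w\in\overline{R(A)}:\|w\|_\varphi<\infty\}, \tag{1.5}$$
where the latter space carries the norm $\|\cdot\|_\varphi$.

## 2 The Regularization

We look for an approximation $v$ of $w=ALx$ that satisfies $\|P_\lambda(w-v)\|\le K\|P_\lambda w\|$ for every $\lambda$. The following lemma expresses such an inequality in terms of the data. Fix $K>1$ and write $k=K^2-1$.

**Lemma 2.1** *Let $y,v$ belong to a Hilbert space, with $\|y\|\ge1$. Then $\|w-v\|\le K\|w\|$ for all $w\in B(y)$ if and only if*
$$\|y-v\|^2+2K\|v\|\le1+K^2(\|y\|^2-1). \tag{2.1}$$

*Proof.* Both statements hold for $v=0$, so let $v\ne0$. We have
$$k\big(K^2\|w\|^2-\|w-v\|^2\big)=\|kw+v\|^2-K^2\|v\|^2,$$
and the minimum of $\|kw+v\|$ over $B(y)$ is $(\|ky+v\|-k)_+$. The first statement is therefore equivalent to $\|ky+v\|\ge k+K\|v\|$. Squaring and dividing by $k$ gives (2.1). □

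For $t\ge1$ and $f\in L^2(0,t)$ define
$$G_t(f)=\int_0^t(1-f)^2+2K\Big(\int_0^tf^2\Big)^{1/2}-1-K^2(t-1).$$
Then $G_t(f)\le0$ is (2.1) for $y\equiv1$ and $v=f$ in $L^2(0,t)$. We construct a profile that keeps this constraint active until the profile reaches $1$. For $0\le r\le1$ put
$$Q(r)=K^2-(1-r)^2,\qquad \Psi(r)=\frac{Kr^2}{Q(r)},\qquad t(r)=1+\int_0^r\frac{4K^2s(k+s)}{Q(s)^3}\,ds,$$
and let $t_1=t(1)$. Define the continuous nondecreasing function $h$ by
$$h=0\ \text{ on }[0,1],\qquad h(t(r))=r\ \text{ for } 0\le r\le 1,\qquad h=1\ \text{ on }[t_1,\infty).$$

**PROPOSITION 2.2** *The profile $h$ has the following properties.*

(i) *$\int_0^{t(r)}h^2=\Psi(r)^2$ and $G_{t(r)}(h)=0$ for $0\le r\le1$.*

(ii) *$G_t(h)\le0$ for all $t\ge1$.*

(iii) *$\int_0^\infty(1-h)^2=\sigma(K)^2$.*

*Proof.* Differentiation gives $\Psi'(r)=2Kr(k+r)/Q(r)^2$. Hence $r^2t'=2\Psi\Psi'$ and $Qt'=2K\Psi'$. The first identity gives the first part of (i). The second gives
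$$G_{t(r)}(h)=2K\Psi(r)-\int_0^rQ(s)t'(s)\,ds=0.$$
For $t>t_1$ we have $\int_0^th^2\ge\Psi(1)^2=K^{-2}$, so
$$\frac{d}{dt}G_t(h)=K\Big(\int_0^th^2\Big)^{-1/2}-K^2\le0.$$
This proves (ii). Finally, the substitution $u=1-r$ gives
$$\int_1^{t_1}(1-h)^2=\int_0^1\frac{4K^2u^2(1-u)(K^2-u)}{(K^2-u^2)^3}\,du .$$
The integrand has the primitive
$$\frac{2K^2u^3-(K^2+1)u^4}{(K^2-u^2)^2}-\frac{K^2u}{K^2-u^2}+K\operatorname{artanh}\frac uK,$$
which equals $0$ at $u=0$ and $\sigma(K)^2-1$ at $u=1$. This proves (iii). □

Given $(A,b,\delta)$, let $F(\lambda)=\delta^{-2}\|P_\lambda b\|^2$, with $F(0-)=0$. Our method is
$$q(\lambda)=\int_0^1h\big((1-s)F(\lambda-)+sF(\lambda)\big)\,ds,\qquad v=q(AA^*)b,\qquad z=A^\dagger v. \tag{2.2}$$
The filter factor at $\lambda$ thus depends on the energy of the data at and below $\lambda$. The next result shows in particular that $z$ is well defined.

**PROPOSITION 2.3** *Let $w\in R(A)$ and $\|b-w\|\le\delta$. Then $v\in R(A)$ and, for every source function $\varphi$,*
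$$\|v-b\|\le\sigma(K)\delta,\qquad\|w-v\|_\varphi\le K\|w\|_\varphi .$$

*Proof.* By scaling we may take $\delta=1$. The map $(\mu,s)\mapsto(1-s)F(\mu-)+sF(\mu)$ carries the measure $dF\otimes ds$ on $[0,\lambda]\times[0,1]$ to Lebesgue measure on $[0,F(\lambda)]$. Jensen's inequality therefore gives
$$\|P_\lambda v\|^2\le\int_0^{F(\lambda)}h^2,\qquad\|P_\lambda(b-v)\|^2\le\int_0^{F(\lambda)}(1-h)^2. \tag{2.3}$$
The bound on $\|v-b\|$ follows from Proposition 2.2 (iii).

If $F(\lambda)\le1$, then $P_\lambda v=0$. If $F(\lambda)>1$, then (2.3) and Proposition 2.2 (ii) show that $P_\lambda b$ and $P_\lambda v$ satisfy (2.1). Since $P_\lambda w\in B(P_\lambda b)$, in both cases
$$\|P_\lambda(w-v)\|\le K\|P_\lambda w\|. \tag{2.4}$$
Taking $\lambda=0$ shows that $v\in\overline{R(A)}$. By taking limits, (2.4) also holds for the spectral projections of the intervals $[0,\lambda)$.

The weight $W(\lambda)=1/(\lambda\varphi(\lambda)^2)$ is decreasing, so every set $\{W>s\}$ is an initial interval of $(0,\infty)$. Write $W=\int_0^\infty 1_{\{W>s\}}\,ds$ and integrate the square of (2.4) over $s$. This gives $\|w-v\|_\varphi\le K\|w\|_\varphi$. The choice $\varphi\equiv1$, together with (1.5), shows that $v\in R(A)$. □

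**Remark.** Measuring smoothness by the spectral tails $\|P_\lambda w\|$ is familiar from converse results, for instance those of Neubauer [13]. What is new here is the profile $h$, together with its extremal property proved in Section 4.

## 3 Order Optimality

The following lemma is the argument of Nair [10, Section 3], applied to $M_{\varphi,\rho}$.

**Lemma 3.1** *Let $x\in M_{\varphi,\rho}$, $\|Tx-\tilde y\|\le\delta$ and $w=ALx$. Suppose that $v\in R(A)$ satisfies $\|v-b\|\le\tau\delta$ and $\|w-v\|_\varphi\le K\|w\|_\varphi$, with $K\ge1$. Then $z=A^\dagger v$ gives*
$$\|x-\tilde x\|\le\max\{K,1+\tau\}\,e(M_{\varphi,\rho},\delta).$$

*Proof.* Write $Lx=\varphi(A^*A)(u_0+u_1)$ with $u_0\in N(A)$, $u_1\in N(A)^\perp$ and $\|u_0+u_1\|\le\rho$. By (1.5), $w-v=A\varphi(A^*A)u'$ for some $u'\in N(A)^\perp$ with $\|u'\|\le K\|u_1\|$. Hence $z=\varphi(A^*A)(u_1-u')$ and
$$L(x-\tilde x)=\varphi(A^*A)(u_0+u').$$
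So $x-\tilde x\in M_{\varphi,K\rho}$. By (1.2), $\|T(x-\tilde x)\|\le(1+\tau)\delta$. Now divide $x-\tilde x$ by $\max\{K,1+\tau\}$ and use the definition of $e$. □

**THEOREM 3.2** *Let $1<\tau\le\infty$. The method (2.2) with $K=C(\tau)$ has level $\tau$, and it has constant $C(\tau)$ on the family of all source functions.*

*Proof.* Put $\tau'=\min\{\tau,\tau_*\}$. Then $\sigma(K)=\tau'$ and $K\ge C_*=1+\tau_*\ge1+\tau'$. Apply Proposition 2.3 and Lemma 3.1. □

**Remarks.** For $\nu>0$, Theorem 4.4 of [10] bounds the error by a multiple of $e(M_{0,\eta},\delta)$, where $\eta=\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}$. The moment inequality gives $e(M_{\nu,\rho},\delta)\le e(M_{0,\eta},\delta)$. Hence (2.2) with $K=C_*$ satisfies the error estimates of Theorems 3.4, 4.4 and 5.1 of [10] with the single constant $C_*$, and with no upper limit on $\nu$. Our lower bounds concern the sharper estimate (1.3).

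Spectral cut-off corresponds to the profile $1_{(\tau^2,\infty)}$. This profile satisfies $G_t\le0$ for all $t\ge1$ exactly when $\tau^2\ge\sum_{n\ge0}K^{-2n}$. The best constant that the same proof gives for it is $2.132\ldots$.

## 4 Lower Bounds

### 4.1 An extremal property of the profile

**Lemma 4.1** *Let $f\in L^2(0,t_1)$ vanish on $(0,1)$, and suppose that $G_t(f)\le\varepsilon$ for $1\le t\le t_1$. Then*
$$\int_0^{t_1}(1-f)^2\ge\sigma(K)^2-\varepsilon/k .$$

*Proof.* Put $g=f-h$. For $0<r\le1$, the convex functional $G_{t(r)}$ lies above its tangent at $h$. By Proposition 2.2 (i) and the identity $K/\Psi(r)=Q(r)/r^2$,
$$\varepsilon\ge2\int_1^{t(r)}\Big[\frac{Q(r)}{r^2}\,h(t)-(1-h(t))\Big]g(t)\,dt. \tag{4.1}$$
Let $m(r)=K^2/(k+r)^2$. Differentiation verifies that, for $0<s\le1$,
$$\int_s^1m(r)\,dr=\frac{1-s}{k+s},\qquad\int_s^1\frac{Q(r)}{r^2}\,m(r)\,dr=\frac{K^2(1-s)}{s(k+s)}.$$
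Multiply (4.1) by $m(r)$ and integrate over $0<r<1$. Fubini's theorem applies because $\int_1^{t(r)}h|g|\le\Psi(r)\|g\|_{L^2}$. We obtain
$$\frac\varepsilon k\ge2\int_1^{t_1}\frac{K^2(1-h)-(1-h)^2}{k+h}\,g=2\int_1^{t_1}(1-h)g .$$
Since $(1-f)^2\ge(1-h)^2-2(1-h)g$, the assertion follows from Proposition 2.2 (iii). □

The next lemma shows that Hölder conditions alone are enough to impose the constraints $G_t\le0$ approximately.

**Lemma 4.2** *Let $K>1$ and $1\le\tau<\sigma(K)$. There are a positive diagonal matrix $\Sigma$, a vector $y$ with $\|y\|>1$, and a finite set $\mathcal P\subset[1,\infty)$ with the following property. Whenever $\|v-y\|\le\tau$, there are $p\in\mathcal P$ and $w\in B(y)$ with*
$$\|\Sigma^{-p}(w-v)\|>K\|\Sigma^{-p}w\|.$$

*Proof.* Choose $N$ so large that $\Delta=(t_1-1)/N$ satisfies $K^2\Delta/k<\sigma(K)^2-\tau^2$. Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$. Let $y=(1,\sqrt\Delta,\dots,\sqrt\Delta)$, and let $E_j$ be the projection onto the coordinates $0,\dots,j$. For $0<\theta<1$ put
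$$\Sigma_\theta=\operatorname{diag}\big(\exp(\theta^{N+1-i})\big)_{i=0}^N,\qquad p_j=\theta^{\,j-N-1/2},\quad 0\le j\le N.$$
The $i$-th entry of $\Sigma_\theta^{-p_j}$ is $\exp(-\theta^{\,j-i+1/2})$. Hence $\Sigma_\theta^{-p_j}\to E_j$ as $\theta\to0$.

Suppose that, for every $\theta$, the property fails for $\Sigma_\theta$ and $\{p_0,\dots,p_N\}$ at some vector $v_\theta$. A cluster point $v$ of these vectors as $\theta\to0$ satisfies $\|v-y\|\le\tau$ and
$$\|E_j(w-v)\|\le K\|E_jw\|,\qquad w\in B(y),\quad0\le j\le N.$$
Taking $j=0$ and $w=y-E_0y$ gives $v_0=0$.

Let $f=0$ on $(0,1]$, and let $f=v_j/\sqrt\Delta$ on $(1+(j-1)\Delta,\,1+j\Delta]$ for $1\le j\le N$. Lemma 2.1, applied in the range of $E_j$, gives $G_{1+j\Delta}(f)\le0$. The function $G_t(f)+K^2t$ is nondecreasing in $t$, so $G_t(f)\le K^2\Delta$ on $[1,t_1]$. By Lemma 4.1,
$$\tau^2\ge\|y-v\|^2=\int_0^{t_1}(1-f)^2\ge\sigma(K)^2-K^2\Delta/k.$$
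This contradicts the choice of $N$. □

### 4.2 Construction of ill-posed problems

We now turn finite-dimensional examples into a single ill-posed problem on which the loss persists as $\delta\to0$.

Fix $\tau\in[1,\infty]$ and a finite set $\mathcal P\subset[1,\infty)$. A positive diagonal matrix $\Sigma$ and a vector $y$ with $\|y\|>1$ form a *$C$-obstruction* if, for every $v$ with $\|v-y\|\le\tau$, there are $w\in B(y)$ and $p\in\mathcal P$ such that
$$\text{(a)}\quad\|\Sigma^{-p}(w-v)\|\ge C\|\Sigma^{-p}w\|\qquad\text{or}\qquad\text{(b)}\quad\|w-v\|\ge C.$$

We say that a method *loses the factor* $C\in(0,\infty]$ *at the exponent* $\nu$ if the following holds. There is an admissible pair of positive diagonal operators on $\ell^2$, with $T$ and $L^{-1}$ compact, and there are $\delta_m\to0$, $\rho_m\in(0,1]$, $x_m\in M_{\nu,\rho_m}$ and $\tilde y_m$ with $\|Tx_m-\tilde y_m\|\le\delta_m$, such that
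$$\liminf_{m\to\infty}\frac{\|x_m-\tilde x_m\|}{e(M_{\nu,\rho_m},\delta_m)}\ge C.$$

**PROPOSITION 4.3** *Let $(\Sigma_m,y_m)$ be $C_m$-obstructions for the same $\tau$ and $\mathcal P$, with $C_m\to C\in(0,\infty]$. Then every standard form method of level $\tau$ loses the factor $C$ at some $\nu$ with $2\nu+1\in\mathcal P$. If the method is homogeneous, one can take $\rho_m=1$.*

*Proof.* Let $\bar p=\max\mathcal P$. Since $0\notin B(y_m)$, we can choose $c_m\ge1$ such that
$$\|\Sigma_m^s\|\le c_m\quad(|s|\le\bar p),\qquad c_m^{-1}\le\|\Sigma_m^{-p}w\|\le c_m\quad(p\in\mathcal P,\ w\in B(y_m)).$$
Put $\varepsilon_0=1$ and $\varepsilon_m=\varepsilon_{m-1}/(m\,c_1\cdots c_m)$. Then $c_m\varepsilon_m\to0$ and
$$c_nc_m\,\varepsilon_m/\varepsilon_n\le1/m\qquad(1\le n<m). \tag{4.2}$$
On the orthogonal sum of the underlying Euclidean spaces define
$$A=\bigoplus_m\varepsilon_m^2\Sigma_m.$$
Let $\delta_m=\varepsilon_m^{2\bar p}/c_m$, and let $\tilde y_m$ equal $\delta_my_m$ in block $m$ and zero elsewhere. Let $z_m$ be the element that the method assigns to $(A,\tilde y_m,\delta_m)$, and write the $m$-th block of $Az_m$ as $\delta_mv_m$. Then $\|v_m-y_m\|\le\tau$, so the obstruction supplies $w_m$ and $p_m$.

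If (a) holds, put $s_m=p_m$ and $\gamma_m=\|\Sigma_m^{-p_m}w_m\|$. Otherwise put $s_m=0$ and $\gamma_m=1$. Define
$$T=\bigoplus_m\varepsilon_m\Sigma_m^{s_m},\qquad L=\bigoplus_m\varepsilon_m^{-1}\Sigma_m^{s_m-1},$$
with $L$ on its maximal domain. Both $T$ and $L^{-1}$ are compact, the pair is admissible, and $TL^{-1}=A$. Since $N(L)=\{0\}$, the output of the method for the data $\tilde y_m$ is $\tilde x_m=L^{-1}z_m$.

Fix $m$. Write $p=p_m=2\nu+1$ and $\omega=\gamma_m\delta_m/\varepsilon_m$. An element $\xi\in D(L)$ lies in $M_{\nu,\rho}$ exactly when $\|A^{-p}T\xi\|\le\rho$. Let $x_m$ be supported in block $m$, with $Tx_m=\delta_mw_m$. Then $\|Tx_m-\tilde y_m\|\le\delta_m$ and $x_m\in M_{\nu,\rho_m}$, where
$$\rho_m=\delta_m\varepsilon_m^{-2p}\|\Sigma_m^{-p}w_m\|\le1.$$
The $m$-th block of the error gives
$$\|x_m-\tilde x_m\|\ge\frac{\delta_m}{\varepsilon_m}\|\Sigma_m^{-s_m}(w_m-v_m)\|\ge C_m\,\omega. \tag{4.3}$$

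To estimate the modulus, let $\|A^{-p}T\xi\|\le\rho_m$ and $\|T\xi\|\le\delta_m$. The $m$-th block of $\xi$ has norm at most $\omega$. This follows from the first constraint in case (a), and from the second otherwise.

By the second constraint, (4.2) and $\gamma_m\ge1/c_m$, the blocks $n<m$ together have norm at most
$$\delta_m\max_{n<m}c_n/\varepsilon_n\le\omega/m.$$
By the first constraint, (4.2) and $\rho_m\varepsilon_m^{2p-1}\le c_m\omega$, the blocks $n>m$ together have norm at most
$$\rho_m\sup_{n>m}c_n\varepsilon_n^{2p-1}\le\omega\sup_{n>m}c_mc_n\,\varepsilon_n/\varepsilon_m\le\omega/m.$$
Thus $e(M_{\nu,\rho_m},\delta_m)\le(1+2m^{-2})^{1/2}\omega$. Combine this with (4.3), and pass to a subsequence on which $p_m$ is constant.

For a homogeneous method, divide $x_m$, $\tilde y_m$ and $\delta_m$ by $\rho_m$. The ratio is unchanged, and $\delta_m/\rho_m\le c_m\varepsilon_m\to0$. □

### 4.3 The best constant

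**THEOREM 4.4** *Let $1<\tau\le\infty$ and $1<K<C(\tau)$. Every standard form method of level $\tau$ loses the factor $K$ at some exponent $\nu\ge0$. Consequently, $C(\tau)$ is the smallest constant of a standard form method of level $\tau$, both on $\{\lambda^\nu:\nu\ge0\}$ and on the family of all source functions.*

*Proof.* Put $\tau'=\min\{\tau,\tau_*\}$. Then $\tau'<\sigma(K)$, so Lemma 4.2 applies with $\tau'$ and yields $\Sigma$, $y$ and $\mathcal P$.

Let $\|v-y\|\le\tau$. If $\|v-y\|\le\tau'$, then (a) holds with $C=K$. Otherwise $\tau'=\tau_*$, and $w=y+(y-v)/\|y-v\|$ satisfies
$$\|w-v\|>1+\tau_*=C(\tau)>K,$$
which is (b). So $(\Sigma,y)$ is a $K$-obstruction. Proposition 4.3, with all blocks equal, gives the first assertion. The second then follows from Theorem 3.2. □

**Remarks.** The best constant over all standard form methods is $C_*$, and $\tau_*=1.04569\ldots$ is the smallest safety factor with which it can be reached. As $\tau\downarrow1$,
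$$C(\tau)\sim\big(6(\tau-1)\big)^{-1/2}.$$
For comparison, the constant in [10, Theorem 3.4] grows like $(\tau-1)^{-1}$ when $c_0=1$.

The examples in Theorem 4.4 belong to the setting of [10, Section 5], even with two-sided estimates. Indeed, since all blocks are equal, $\|Tx\|\asymp\|x\|_{-1}$ and $\|Lx\|\asymp\|x\|_1$ in the Hilbert scale generated by $\bigoplus_m\varepsilon_m^{-1}I$.

An algorithm that also uses the norm of $X$ is outside the scope of Theorem 4.4. The usual two-point argument shows that its constant is still at least $2$, already for $\nu=0$. Take $T=L=1$ on $\mathbb R$ and $\tilde y=\delta$. The solution $x=0$, with $\rho\to0$, forces $\tilde x=0$. The solution $x=2\delta$ then has error $2e(M_{0,2\delta},\delta)$. So the constant $C_*$ is within $2.3\%$ of what any algorithm that is not given $\rho$ can achieve. We do not determine the exact value for that larger class.

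## 5 Results for a Bounded Range of Smoothness

In [10] the exponent $\nu$ is limited by the qualification of the method. We show that a safety factor remains necessary under such a limit, and we find the exact order of the best constant. Let $0\le\nu_1<\nu_2$ and put
$$p_i=2\nu_i+1\ \ (i=1,2),\qquad p_0=\frac{p_1+p_2}2,\qquad\kappa=\frac{\nu_2-\nu_1}{2(\nu_1+\nu_2+1)}.$$
Then $0<\kappa<\frac12$, $p_1/p_0=1-2\kappa$ and $p_2/p_0=1+2\kappa$.

### 5.1 The lower bound

**THEOREM 5.1**

(i) *If $1<\tau\le49/48$, every standard form method of level $\tau$ loses the factor $\frac1{28}(\tau-1)^{-\kappa}$ at $\nu_1$ or at $\nu_2$.*

(ii) *Every standard form method of level $1$ loses the factor $\infty$ at $\nu_1$ or at $\nu_2$.*

*Proof.* Let $0<a\le1$ and $0\le\tau-1\le a^2/48$, so that $\tau^2\le1+a^2/16$. We claim that
$$\Sigma=\operatorname{diag}(a^{1/p_0},1),\qquad y=(1,a)$$
form a $\frac14a^{-2\kappa}$-obstruction for $\mathcal P=\{p_1,p_2\}$. Let $v=(v_1,v_2)$ satisfy $\|v-y\|\le\tau$.

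If $v_2\ge a/4$, take $w=(1-\sqrt{1-a^2},\,0)\in B(y)$. Its first coordinate is at most $a^2$, so
$$\|\Sigma^{-p_1}w\|\le a^{1+2\kappa},\qquad\|\Sigma^{-p_1}(w-v)\|\ge a/4.$$
If $v_2<a/4$, then
$$1-2v_1\le(1-v_1)^2\le\tau^2-\tfrac9{16}a^2\le1-\tfrac12a^2,$$
so $v_1\ge a^2/4$. Take $w=(0,a)\in B(y)$. Then
$$\|\Sigma^{-p_2}w\|=a,\qquad\|\Sigma^{-p_2}(w-v)\|\ge a^{1-2\kappa}/4.$$
This proves the claim.

Now apply Proposition 4.3. For (i), take $a^2=48(\tau-1)$ in every block and note that $4\cdot48^\kappa<28$. For (ii), take $a=1/m$ in block $m$. □

### 5.2 A method of matching order

Let $\tau=1+\varepsilon$ with $0<\varepsilon\le\frac12$, and put
$$r(s)=\min\{1,(1+\varepsilon-s)_+\},\qquad S_\alpha=(AA^*/\alpha)^{p_0}.$$
If $\|b\|\le\tau\delta$, let $v=0$. Otherwise choose the smallest $\alpha>0$ with
$$\|r(S_\alpha)b\|=\tau\delta, \tag{5.1}$$
and let $v=b-r(S_\alpha)b$. Such an $\alpha$ exists, since the left side of (5.1) is continuous in $\alpha$, with limits $\|P_0b\|\le\delta$ at $0$ and $\|b\|$ at $\infty$. As $1-r$ vanishes on $[0,\varepsilon]$, we have $v\in R(A)$. Put $z=A^\dagger v$.

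**THEOREM 5.2** *For $1<\tau\le3/2$, this method has level $\tau$ and constant $(2+\sqrt2)(\tau-1)^{-\kappa}$ on $\{\lambda^\nu:\nu_1\le\nu\le\nu_2\}$.*

*Proof.* The level is $\tau$ by construction. Let $\varphi(\lambda)=\lambda^\nu$, $x\in M_{\nu,\rho}$ and $w=ALx$. By Lemma 3.1 it suffices to show that
$$\|w-v\|_\varphi\le(2+\sqrt2)\,\varepsilon^{-\kappa}\|w\|_\varphi.$$
This is clear if $\|b\|\le\tau\delta$. So assume (5.1), and scale so that $\delta=1$.

Put $\beta=(2\nu+1)/p_0$, so that $|\beta-1|\le2\kappa<1$. On $\overline{R(A)}$, the norm $\|\cdot\|_\varphi$ is a constant multiple of $\|S_\alpha^{-\beta/2}\cdot\|$. Let $\mu(s)=\min\{1,s\}$, and write $r,\mu$ also for $r(S_\alpha),\mu(S_\alpha)$. Set
$$\xi=b-w,\qquad \omega=\|S_\alpha^{-\beta/2}w\|,\qquad a=\big(\varepsilon+\|\mu^{1/2}\xi\|^2\big)^{1/2}.$$
Since $r^2\le1+\varepsilon-\mu$ and $\|\xi\|\le1$, we have $\|r\xi\|^2\le1+2\varepsilon-a^2\le\tau^2-a^2$. Moreover, $r(s)s^{\beta/2}\le\mu(s)^{\beta/2}\le1$ for all $s\ge0$. Therefore (5.1) gives
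$$a^2\le2\langle r\xi,rw\rangle+\|rw\|^2\le2\omega\|\mu^{\beta/2}\xi\|+\omega^2. \tag{5.2}$$

If $\beta\ge1$, then $\|\mu^{\beta/2}\xi\|\le a$. If $\beta<1$, Hölder's inequality and $a^2\ge\varepsilon$ give $\|\mu^{\beta/2}\xi\|\le a^\beta\le a\,\varepsilon^{-(1-\beta)/2}$. In either case (5.2) implies
$$a\le(1+\sqrt2)\,\varepsilon^{-(1-\beta)_+/2}\,\omega.$$

The function $1-r$ vanishes on $[0,\varepsilon]$ and is at most $\mu$. Hence
$$s^{-\beta/2}(1-r(s))\le\varepsilon^{-(\beta-1)_+/2}\mu(s)^{1/2},\qquad s>0.$$
Since $w-v=rw-(I-r)\xi$, we conclude that
$$\|S_\alpha^{-\beta/2}(w-v)\|\le\omega+\varepsilon^{-(\beta-1)_+/2}a\le\big(1+(1+\sqrt2)\varepsilon^{-|\beta-1|/2}\big)\omega\le(2+\sqrt2)\varepsilon^{-\kappa}\omega .$$
□

**Remarks.** By Theorems 5.1 and 5.2, for $1<\tau\le49/48$ the best constant on $\{\lambda^\nu:\nu_1\le\nu\le\nu_2\}$ equals $(\tau-1)^{-\kappa}$ up to absolute factors. On the range $0\le\nu\le\beta_0-\frac12$ of [10], with $\beta_0>\frac12$, the exponent is $\kappa=(2\beta_0-1)/(4\beta_0+2)$.

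No safety factor is needed for $\nu=0$ alone, since Tikhonov regularization with Morozov's principle is order optimal there [9]. Theorem 5.1 (ii) shows that a second exponent makes the factor necessary for every standard form method. The critical level was studied earlier by Vainikko [15], for particular methods with $L=I$.

The restriction to standard form methods in Theorem 5.1 cannot be dropped. Projecting the output of (2.2), in the norm of $X$, onto $\{x:\|Tx-\tilde y\|\le\delta\}$ gives a discrepancy of at most $\delta$ and does not increase the error.
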